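# The Minimax Regret of Continuous Mean-Covariance Bandits for Every Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous mean-covariance bandit with full-bandit feedback, a learner repeatedly picks a portfolio of $d$ correlated arms and sees only its return. A portfolio is scored by its mean minus $\rho$ times its variance. Du, Wang, Fang and Huang introduced this model to quantify how an arbitrary covariance structure affects learning. For full-bandit feedback they proved a $\tilde O(T^{2/3})$ regret bound and left lower bounds open.

We determine the minimax regret separately for every positive definite covariance matrix, up to logarithmic factors and additive terms $d$ and $\sqrt T$. The answer is an explicit formula that measures how diversified a good portfolio must be and how much noise can be hedged away. The algorithm needs the covariance only within a factor of two, and the lower bound holds even if it is known exactly.

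For arms of equal variance the formula has three main consequences. Independent arms are the hardest case. Every exponent of $T$ between $1/2$ and $2/3$ occurs over a polynomial range of horizons. Negative correlation can beat the multi-armed rate $\sqrt{dT}$ by a power of $d$, although no correlation structure beats $d^{1/4}\sqrt T$.

## 1 Introduction

Multi-armed bandits model the tension between gathering information and earning reward. Mean-variance bandits [2, 3] add a penalty for the variance of each arm. Du et al. [1] extended them to Continuous Mean-Covariance Bandits (CMCB), where an action is a weight vector on correlated arms and its risk depends on the whole covariance matrix $\Sigma$. With full-bandit feedback (CMCB-FB), only the weighted sum of the rewards is observed.

The question behind [1] is how $\Sigma$ changes the difficulty of learning. That paper reads an answer off its upper bounds: negative correlation lowers the regret and positive correlation raises it. However, upper bounds cannot settle such a question, and neither can a lower bound for one worst-case matrix. One needs matching bounds for each $\Sigma$.

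Such bounds are difficult because $\Sigma$ plays two roles. It is the curvature of the objective, so it can force good portfolios to be spread out, which dilutes the signal of each arm. It is also the noise of the observation, so a learner can pay to visit a hedged portfolio and measure more accurately there.

We show that one function $\Gamma_\Sigma$, defined in Eq. (1), captures both effects. The minimax regret is essentially $T\epsilon_T$, where $T\epsilon_T^2=\Gamma_\Sigma(\epsilon_T)$. Our contributions are as follows.

- We give an algorithm, `MC-Design`, with regret $\tilde O(T\epsilon_T+d)$ for every $\Sigma$ (Theorem 1). Unlike the algorithms of [1], it is given a factor-two approximation of $\Sigma$.
- We prove a matching lower bound for every $\Sigma$, up to an additive $\sqrt T$ (Theorem 2). This term disappears for three or more arms of equal variance. The proof finds a hard family of mean vectors inside an arbitrary given covariance structure.
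- We evaluate the formula on several families (Theorem 3). Correlation of either sign can make learning polynomially easier. Up to logarithmic factors, it never makes learning harder than independence does.

Complete proofs are in the appendix.

## 2 Related Work

**(Risk-aware Bandits)** Sani et al. [2] and Vakili and Zhao [3] study mean-variance criteria with one arm played per round. Du et al. [1] introduce CMCB. For full-bandit feedback they analyze a fixed exploration schedule, and they pose adaptive algorithms and lower bounds as open problems.

**(Bandits with Covariance)** Degenne and Perchet [4] and Perrault et al. [5] give covariance-dependent bounds for combinatorial semi-bandits, where individual rewards are observed and risk is not penalized. Ezer et al. [6] study our observation model with a linear objective. Their bounds involve the largest variance of an action or the diagonal of $\Sigma$.

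**(Experimental Design and Convex Bandits)** Wagenmaker et al. [7] minimize regret in linear bandits through designs that control a Gaussian width. Our design program and stopping rule are adapted from theirs. Maiti et al. [8] show that, for best-arm identification, adaptive sampling can beat this width polynomially on some action sets, so a matching lower bound is not automatic. Zhang et al. [9] find the minimax regret of linear bandits on ellipsoids.

For general convex losses, regret $\tilde O(d^{3/2}\sqrt T)$ is attainable [11], and Shamir [10] proves $\Omega(d\sqrt T)$ for quadratics with additive noise. These results do not distinguish between covariance matrices. A $T^{2/3}$ regime at moderate horizons is known for sparse linear bandits [12].

## 3 Continuous Mean-Covariance Bandits with Full-Bandit Feedback (CMCB-FB)

There are $d\ge2$ arms with unknown mean vector $\theta$ and positive definite covariance $\Sigma$. Put $\sigma_i^2=\Sigma_{ii}$, and choose units and labels so that $\sigma_1=\max_i\sigma_i=1$.

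In round $t$ the learner picks a portfolio $w_t$ in the probability simplex $\triangle$ and observes $w_t^\top(\theta+\eta_t)$. The noise vectors $\eta_t\sim N(0,\Sigma)$ are independent. For a risk-aversion parameter $\rho\in(0,1]$, define
$$f(w)=\theta^\top w-\rho\,w^\top\Sigma w,\qquad g(w)=f(w^*)-f(w),\qquad \mathcal R(T)=\sum_{t\le T}g(w_t),$$
where $w^*$ maximizes $f$ on $\triangle$. We assume $T\ge2d$.

As in [1], the means are not confined to a fixed set. Some prior information is needed for the minimax regret to be finite, so we assume that each mean is known to within a constant:
$$R^*(\Sigma)=\sup_{\theta^0\in\mathbb R^d}\ \inf_{\text{algorithm}}\ \sup_{\|\theta-\theta^0\|_\infty\le 8}\mathbb E[\mathcal R(T)].$$
Here the algorithm may depend on $\theta^0,\Sigma,\rho$ and $T$.

**Notations.** We write $|x|$ for the Euclidean norm and $\|x\|=\sqrt{x^\top\Sigma x}$. For a set $S$ of arms, $\triangle_S$ is the set of portfolios supported on $S$, and $u_S$ is the uniform one. The vector $w_S$ keeps only the coordinates of $w$ in $S$, and $w(S)$ is their sum. The letter $\xi$ denotes a standard Gaussian vector.

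Let $L=\ln T$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ if $a\le CL^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

## 4 Minimax Regret of CMCB-FB

### 4.1 The Complexity of a Covariance Matrix

Fix an accuracy $\epsilon>0$ and put $r=\sqrt{\epsilon/\rho}$. Call a pair $(S,j)$ *admissible* if $S\neq\emptyset$ and $\sigma_j\ge\max_{i\in S}\sigma_i$. The arm $j$ may belong to $S$. Define
$$\kappa(S)=\min_{w\in\triangle_S}\frac{1+\|w-u_S\|^2/r^2}{|w|^2},\qquad \lambda(S,j)=\inf_{w\in\triangle_{S\cup\{j\}},\,w_S\ne0}\frac{\|w\|^2}{|w_S|^2}.$$

The number $\kappa(S)\in[1,|S|]$ measures forced diversification. It is roughly the number of arms that a portfolio must hold to stay within distance $r$ of $u_S$. The number $\lambda(S,j)$ is the least noise per unit of signal that hedging can achieve. Set
$$\mu(S,j)=\min\Big\{\sigma_j^2\,\kappa(S),\ \big(1+\sigma_j^2/r^2\big)\lambda(S,j)\Big\},\qquad \Gamma(\epsilon)=\Gamma_\Sigma(\epsilon)=\max_{(S,j)\text{ admissible}}|S|\,\mu(S,j).\tag{1}$$
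The two terms of $\mu$ price two ways to explore: staying near the optimum, or moving to a hedged portfolio. When all variances are equal, it suffices to take $j\in S$.

The function $\Gamma$ is continuous and nonincreasing. Every $S$ contains an arm with $\|e_i-u_S\|\le1$, and the pair $(\{1\},1)$ has value 1. Hence
$$1\le\Gamma(\epsilon)\le d\min\{d,\,1+\rho/\epsilon\}.\tag{2}$$
Let $\epsilon_T\in[T^{-1/2},1]$ be the unique solution of $T\epsilon^2=\Gamma(\epsilon)$. Equivalently, $T\epsilon_T=\max_\epsilon\min\{T\epsilon,\Gamma(\epsilon)/\epsilon\}$.

### 4.2 Algorithm for CMCB-FB

The algorithm receives a matrix $\Sigma_0$ with $\Sigma\preceq\Sigma_0\preceq2\Sigma$. Write $\|x\|_0^2=x^\top\Sigma_0x$.

It maintains a portfolio $\hat w$ and measures the gradient $\nabla f(\hat w)$ by *probes*. To probe $w$, put $\tau=\|w\|_0$ and play each of $w$, $\hat w$ and $u=(w+\tau\hat w)/(1+\tau)$ twice. Let $s_x$ be half the squared difference of the two returns of $x$, and let $\bar y$ be the average return of $w$. The probe outputs
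$$Y=\bar y-\frac{\rho}{\tau}\big[(1+\tau)^2s_u-s_w-\tau^2s_{\hat w}\big],\qquad\text{so that}\quad \mathbb E[Y]=\nabla f(\hat w)^\top w.$$

A *design* $\pi$ is a finitely supported nonnegative measure on portfolios. Its information matrix is $M_0(\pi)=I+\sum_w\pi(w)ww^\top/\|w\|_0^2$.

**Algorithm 1: `MC-Design`** (halted after $T$ rounds)

1. Discard every arm with $\theta^0_i<\max_l\theta^0_l-20$. Let $\hat w$ be any remaining portfolio. Set $\epsilon=40$, $\hat g\equiv40$ and $n_0=C_0L^3$, where $C_0$ is a large absolute constant.
2. While $\epsilon\ge T^{-1/2}$, run a phase:
   - (a) Let $\mathcal N(z)=\max_w|z^\top(w-\hat w)|/\hat g(w)$. Find a design of least cost $\sum_w\pi(w)\hat g(w)$ subject to $\mathbb E\,\mathcal N(M_0(\pi)^{-1/2}\xi)\le12$. If the cost exceeds $T\epsilon$, go to Line 3.
   - (b) Replace $\pi$ by a design with $O(d)$ atoms, at most twice the cost, and no smaller $M_0$. Probe each atom $w$ exactly $\lceil n_0\pi(w)\rceil$ times, and each single arm $\lceil2n_0\rceil$ times.
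   - (c) Let $\hat a$ minimize $\sum(Y-a^\top w)^2/\|w\|_0^2$, summed over these probes. Put $\hat f(w)=\hat a^\top(w-\hat w)-\rho\|w-\hat w\|_0^2$.
   - (d) Update $\hat g\leftarrow\max\{\epsilon,3\epsilon-\hat f\}$, then $\hat w\leftarrow\arg\max\hat f$, then $\epsilon\leftarrow3\epsilon/4$.
3. Play $\hat w$ for the remaining rounds.

**Theorem 1 (Upper Bound for CMCB-FB).** *For every $\Sigma$ and every $\theta$ with $\|\theta-\theta^0\|_\infty\le8$, `MC-Design` satisfies*
$$\mathbb E[\mathcal R(T)]\lesssim T\epsilon_T+d.$$
*The same holds for the sub-Gaussian noise of [1], that is, i.i.d. noise with covariance $\Sigma$ and $\mathbb E e^{x^\top\eta_t}\le e^{\|x\|^2/2}$ for all $x$.*

*Proof sketch.* The main task is to show that the design in Line 2(a) costs $\lesssim\Gamma(\epsilon)/\epsilon$. If a budget is insufficient, the optimality conditions give a subspace about which every portfolio is uninformative relative to its cost. We sample a set $S$ of arms that is well conditioned in this subspace. We then build a near-optimal portfolio that puts substantial weight on each arm of $S$. Perturbing this portfolio bounds $\kappa(S)$ from below, and playing inside $S\cup\{j\}$ bounds $\lambda(S,j)$ from below. ∎

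**Remark 1.** The algorithm never computes $\Gamma$. We make no claim about its running time.

### 4.3 Lower Bound for CMCB-FB

**Theorem 2 (Lower Bound for CMCB-FB).** *For every $\Sigma$,*
$$T\epsilon_T\lesssim R^*(\Sigma)+\sqrt T.$$
*The term $\sqrt T$ can be dropped if three arms have variance 1. If $\Sigma$ has nonnegative entries, both statements hold with the center fixed at $\theta^0=0$.*

*Proof sketch.* Take a maximizer $(S,j)$ in Eq. (1). If the objective has about $|S|$ strongly curved directions, we hide the optimum along them. Otherwise we find a large $S'\subseteq S$ with two properties. A small random subset of $S'$ can nearly reproduce the risk exposure of $u_{S'}$, but no much smaller subset can, however it is chosen. We then raise the means of a random subset by $\epsilon_T$. The learner must find many of the raised arms, and $\mu(S,j)$ limits the information it gains per unit of regret. ∎

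**Remark 2.** Since $T\epsilon_T=\sqrt{T\,\Gamma(\epsilon_T)}$, the term $\sqrt T$ matters only when $\Gamma(\epsilon_T)$ is polylogarithmic.

## 5 Impacts of Correlation

To isolate the effect of correlation, we now give every arm variance 1.

**Theorem 3 (Regret under Correlation).** *Let $d\ge3$, and let $\Sigma$ have unit diagonal.*

(a) *We have $d^{1/4}\sqrt T\lesssim R^*(\Sigma)\lesssim R^*(I)$. If $T\ge 2d^{3/2}$, then $R^*(\Sigma)\approx T\epsilon_T$. If all correlations are nonnegative, then $R^*(\Sigma)\gtrsim\sqrt{dT}$.*

(b) *If all correlations equal $\alpha\in[0,1)$, then*
$$R^*(\Sigma)\approx\sqrt{dT}+\min\big\{((1-\alpha)\rho d)^{1/3}T^{2/3},\ d\sqrt T\big\}.$$

(c) *Let $p>1$. Let $\Sigma$ be circulant, with eigenvalue proportional to $(1+|l|)^{-p}$ at frequency $l\in(-d/2,d/2]$. With constants depending on $p$,*
$$R^*(\Sigma)\approx\sqrt{dT}+\min\big\{(\rho\, d^{p}\,T^{p+1})^{1/(2p+1)},\ d\sqrt T\big\}.$$

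(d) *For infinitely many $d$ there is a $\Sigma$ such that, for all $\rho$ and $T$,*
$$R^*(\Sigma)\lesssim d^{9/20}\sqrt T+\rho^{1/3}d^{3/10}T^{2/3}+d.$$

**Remark 3.** Part (b) shows that the exponent $2/3$ obtained in [1] is the true one for independent arms when $d/\rho^2\le T\le d^4/\rho^2$. In the same family, the regret *falls* as the positive correlation grows. Part (c) realizes every exponent in $(1/2,2/3)$, on the range $d/\rho^2\le T\le d^{2p+2}/\rho^2$. Part (d) confirms the intuition of [1] that negative correlation can help. For small $\rho$ and large $T$, it gives a rate that nonnegative correlation cannot reach.

## 6 Conclusion and Future Work

Eq. (1) determines the minimax regret of CMCB-FB for each covariance matrix, up to logarithmic factors and the stated additive terms. Our results do not cover a learner with no information about $\Sigma$. It would also be useful to approximate $\Gamma$ in polynomial time. Finally, for small $\rho$, the most favorable correlation matrix has regret between $d^{1/4}\sqrt T$ and $d^{9/20}\sqrt T$, and we do not know the exact exponent.

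# Appendix

## A Technical Lemmas

Write $\Sigma=V^\top V$, where $V$ has columns $v_i$. Then $\|x\|=|Vx|$ and $|v_i|=\sigma_i\le1$. Throughout, $\epsilon\ge T^{-1/2}$, so $r^{-2}\le\sqrt T$. Besides standard probabilistic inequalities, we use three published results.

- **(F1)** [13, Theorem 2] An $n\times n$ orthogonal projection of rank $m\ge1$ has a principal submatrix of size at least $m/8$ whose least eigenvalue is at least $m/(4n)$. For $m<4$, take the largest diagonal entry.
- **(F2)** [14, Section 3.3] (Dual Sudakov inequality.) For any seminorm $\nu$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\nu(\xi))^2/t^2)$ balls of $\nu$-radius $t$.
- **(F3)** [15] Let $X=\sum_lX_l$ be a sum of $n\times n$ positive semidefinite matrices. There are weights $y_l\ge0$, only $O(n)$ of them nonzero, with $X\preceq\sum_ly_lX_l\preceq2X$.

**Lemma 1 (Invertibility).** *Let $x_1,\dots,x_n$ have length at most 1, each at distance at least $b>0$ from the span of the earlier ones. Put $\Lambda=8\log_2(2n/b^2)$. Then some $S$ with $|S|\ge n/\Lambda$ satisfies $|\sum_{i\in S}h_ix_i|^2\ge b^2|h|^2/\Lambda$ for all $h\in\mathbb R^S$.*

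*Proof.* The Gram matrix has determinant at least $b^{2n}$ and eigenvalues at most $n$. Let $m$ of its eigenvalues be at least $b^2/2$. Then $b^{2n}\le n^m(b^2/2)^{n-m}$, so $m\ge8n/\Lambda$. Apply (F1) to the projection onto the corresponding eigenspace. ∎

Call a set $A$ of arms *$k$-thin* if some subspace of dimension at most $k$ lies within distance $r\sqrt k$ of every $v_i$ with $i\in A$. Let $k^*$ be the least positive integer $k$ for which $[d]$ is $k$-thin.

**Lemma 2 (Sampling).** *Let $A$ be $k$-thin, $\delta\in(0,1)$ and $m\ge CkL/\delta^4$. Draw $i_1,\dots,i_m$ sequentially, with conditional laws $p_1,\dots,p_m\in\triangle_A$. Let $\hat p$ be the empirical distribution and $\bar p=\frac1m\sum_tp_t$. With probability at least $1-\delta$, some $q\in\triangle_A$ satisfies $\|q-\hat p\|_1\le\delta$ and $\|q-\bar p\|\le\delta r$.*

*Proof.* For $i\in A$, put $\psi_a(i)=\langle a,v_i\rangle-\min_{l\in A}\langle a,v_l\rangle$ and $\phi_a=\min\{\psi_a,2\}$. By the minimax theorem,
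$$\min_{q\in\triangle_A}\Big\{\|q-\hat p\|_1+\frac{\|q-\bar p\|}{r}\Big\}=\max_{|a|\le1/r}\min_{q\in\triangle_A}\big\{\|q-\hat p\|_1+\psi_a^\top(q-\bar p)\big\}\le\max_{|a|\le1/r}\phi_a^\top(\hat p-\bar p).$$
For the inequality, choose $q$ by moving the mass of $\hat p$ on $\{\psi_a>2\}$ to a zero of $\psi_a$.

We cover $\{|a|\le1/r\}$ at scale $\delta/8$ in the seminorm $\max_{i\in A}|\langle a,v_i\rangle|$. The component of $a$ in the approximating subspace needs at most $(1+32/(r\delta))^k$ points. On the orthogonal complement, the seminorm has Gaussian mean at most $r\sqrt{2k\ln 2d}$, so (F2) applies. In total, $\exp(CkL/\delta^2)$ points suffice.

Moving $a$ to its covering point changes $\phi_a^\top(\hat p-\bar p)$ by at most $\delta/2$. At a fixed point, this quantity exceeds $\delta/2$ with probability at most $e^{-m\delta^2/8}$, by the Azuma–Hoeffding inequality. A union bound finishes the proof. ∎

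**Lemma 3 (Effective Dimension).** *If $k^*\ge2$, there is a set $S\not\ni1$ with $|S|\gtrsim k^*$ and*
$$\|h\|^2\ge\frac{|S|r^2}{C_1L}\,|h_S|^2\quad\text{for all } h\in\mathbb R^{S\cup\{1\}},\tag{3}$$
*where $C_1\ge1$ is an absolute constant. In all cases, $(k^*)^2\lesssim\Gamma(\epsilon)\lesssim dk^*$.*

*Proof.* The set $[d]$ is not $(k^*-1)$-thin. So we can greedily pick $k^*-1$ vectors $v_i$, each at distance more than $r\sqrt{k^*-1}$ from the span of $v_1$ and the earlier ones. Apply Lemma 1 to their projections orthogonal to $v_1$. This gives (3).

For $w\in\triangle_S$ we have $|w|^2=|w-u_S|^2+1/|S|$. Hence (3) gives $\mu(S,1)\ge|S|/(C_1L)$, and so $\Gamma\gtrsim(k^*)^2$. If $k^*=1$, use (2) instead.

For the upper bound, take any $S$ and apply Lemma 2 with $p_t=u_S$ and $\delta=1/2$. The resulting $q$ has at least half its mass on $Ck^*L$ arms, so $\kappa(S)\le Ck^*L$. ∎

## B Proof for the Upper Bound

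We have $|2\rho(\Sigma w)_i|\le2$ on $\triangle$. So the partial derivative of $f$ at a discarded arm is always below that at an arm maximizing $\theta^0_i$. Hence $w^*$ uses no discarded arm. In this section all vectors are indexed by the remaining arms, while $\Gamma$ and $k^*$ refer to the original matrix. On the remaining arms, $g\le37$.

The optimality conditions for $w^*$ give
$$g(w)=\gamma^\top w+\rho\|w-w^*\|^2,\tag{4}$$
where $\gamma\ge0$ vanishes on the support of $w^*$. Put $g_\epsilon=g+\epsilon$ and $\mathcal K=\{w:g(w)\le\epsilon\}$. Define
$$M(\pi)=I+\sum_w\pi(w)\frac{ww^\top}{\|w\|^2},\qquad \Psi(M)=\mathbb E\max_{w\in\mathcal K}\langle M^{-1/2}\xi,w\rangle.$$

### B.1 A Cheap Design Exists

The next proof combines a dual certificate with restricted invertibility, a pattern familiar from [16].

**Lemma 4 (Design Cost).** *Some design has $\Psi(M(\pi))\le\epsilon$ and $\sum_w\pi(w)g_\epsilon(w)\lesssim\Gamma(\epsilon)/\epsilon$.*

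*Proof.* Fix a budget $N>0$. The matrices $M(\pi)$ with $\sum_w\pi(w)g_\epsilon(w)\le N$ form a compact convex set. Let $M$ minimize $\Psi$ on this set, and suppose $\Psi=\Psi(M)>\epsilon$. It suffices to show $N\epsilon\lesssim\Gamma(\epsilon)$.

**Step (i): optimality.** Let $x=x(\xi)\in\mathcal K$ be the almost surely unique maximizer in the definition of $\Psi$. Let $G\succeq0$ be the Hessian at $0$ of the smooth convex function $z\mapsto\mathbb E\max_{w\in\mathcal K}\langle z+M^{-1/2}\xi,w\rangle$. Gaussian integration by parts gives
$$K:=M^{-1/2}GM^{-1/2}=\mathbb E[M^{-1/2}x\,\xi^\top],\qquad\operatorname{tr}K=\Psi.$$

By the heat equation, $\Psi$ has gradient $G/2$ with respect to the covariance $M^{-1}$. Its gradient with respect to $M$ is therefore $-H/2$, where $H=M^{-1/2}KM^{-1/2}$. Compare $M$ with the feasible matrix $I+Nww^\top/(\|w\|^2g_\epsilon(w))$. Since $\operatorname{tr}(HM)=\Psi$, first-order optimality gives $Nw^\top Hw\le\Psi\|w\|^2g_\epsilon(w)$.

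Because $\sum_{m\le d}1/m\le2L$, there is an $m$ for which the $m$-th largest eigenvalue of $K$ is at least $\Psi/(2mL)$. Let the rows of $U$ be the top $m$ orthonormal eigenvectors. Put $B=UM^{-1/2}$ and $\zeta=U\xi$. The columns $b_i$ of $B$ have length at most 1, and
$$|Bw|^2\le\frac{2mL}{N}\,\|w\|^2g_\epsilon(w)\quad\text{for every portfolio }w.\tag{5}$$

Let $F\subseteq\mathbb R^m$ be a subspace of dimension at most $m/2$, and let $Q$ project onto $F^\perp$. Then
$$\mathbb E\langle\zeta,QBx\rangle=\operatorname{tr}(QUKU^\top)\ge\epsilon/(4L).\tag{6}$$
Take $F=\{0\}$, and apply Cauchy–Schwarz and (5). This gives
$$N\epsilon\le64L^3m^2\max_{w\in\mathcal K}\|w\|^2.\tag{7}$$
If $m\le CL^6k^*$, then (7) and Lemma 3 finish the proof. So assume $m>CL^6k^*$, with $C$ large.

**Step (ii): a single scale.** Put $\bar x=\mathbb Ex\in\mathcal K$. For each $i$, we have $\mathbb E(\langle\zeta,Qb_i\rangle-4\sqrt L\,|Qb_i|)_+\le T^{-8}$. Since $0\le x_i\le1$, Eq. (6) yields
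$$\sum_i\bar x_i\operatorname{dist}(b_i,F)\ge\epsilon':=\epsilon/(32L^{3/2})\quad\text{whenever }\dim F\le m/2.\tag{8}$$

Consider the $J\le CL$ levels $b\in\{1,\frac12,\frac14,\dots\}$ with $b\ge\epsilon'/4$, and put $m'=\lfloor m/(2J)\rfloor$. We claim that some level $b$ satisfies
$$\bar x\{i:\operatorname{dist}(b_i,F)\ge b\}\ge\beta:=\epsilon'/(4Jb)\quad\text{whenever }\dim F\le m'.\tag{9}$$
If not, take a violating subspace at each level, and let $F$ be their sum. The left side of (8) is then less than $\epsilon'/2+\sum_b2b\cdot\epsilon'/(4Jb)=\epsilon'$, a contradiction.

Fix such a level. Then $\beta\le1$ and $b\beta\gtrsim\epsilon$.

**Step (iii): the set $S$.** Let $A=\{i:\gamma_i\le2\epsilon/\beta\}$. Markov's inequality gives $\bar x(A^c)\le\beta/2$. Let $j_0$ have the largest variance in the support of $w^*$.

For $t=1,\dots,m'$, draw $i_t$ from $\bar x$ conditioned on
$$i\in A\quad\text{and}\quad\operatorname{dist}\big(b_i,\operatorname{span}(b_{j_0},b_{i_1},\dots,b_{i_{t-1}})\big)\ge b.$$
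By (9), the conditional laws satisfy $p_t\le2\bar x/\beta$ coordinatewise. The sampled arms are distinct and differ from $j_0$.

Apply Lemma 1 after projecting orthogonally to $b_{j_0}$. With $\Lambda=CL$, we get a set $S_0$ of at least $m'/\Lambda$ sampled arms such that
$$|Bh|^2\ge b^2|h_{S_0}|^2/\Lambda\quad\text{for all }h\in\mathbb R^{S_0\cup\{j_0\}}.\tag{10}$$

Our assumption on $m$ lets us apply Lemma 2 with $\delta=1/(4\Lambda)$. Fix an outcome for which $q\in\triangle_A$ exists. At most $2\delta m'$ sampled arms have $q_i<1/(2m')$. Hence $S=\{i\in S_0:q_i\ge1/(2m')\}$ has $|S|\ge m'/(2\Lambda)\gtrsim m$.

Let $j$ have the largest variance in $S\cup\{j_0\}$. Then $(S,j)$ is admissible and $\|w^*\|\le\sigma_j$.

**Step (iv): the two terms of $\mu$.** For $w\in\triangle_{S\cup\{j\}}$, Eq. (4) gives $g_\epsilon(w)\le4\beta^{-2}\epsilon(1+\sigma_j^2/r^2)$. Combining this with (5), (10) and $b\beta\gtrsim\epsilon$, we obtain
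$$N\epsilon\lesssim|S|(1+\sigma_j^2/r^2)\lambda(S,j).$$
It remains to show $N\epsilon\lesssim|S|\sigma_j^2\kappa(S)$. If $\sigma_j\le r$, this follows from the last display, because $\lambda(S,j)\le\sigma_j^2$ and $\kappa(S)\ge1$.

Suppose $\sigma_j>r$. Put $\beta'=\beta/(8\Lambda)$. For $w\in\triangle_S$, define
$$w^0=\bar x+\tfrac\beta2(q-\bar p),\qquad w^1=w^0+\beta'(w-u_S).$$
Since $w^0\ge\frac\beta2q\ge\beta'u_S$, both are portfolios. For $l\in\{0,1\}$, we have $\gamma^\top w^l\le3\epsilon$ and $\|w^l-w^*\|\le2r+\|w-u_S\|$. Therefore
$$\|w^l\|\le5\sigma_j,\qquad g_\epsilon(w^l)\le C\epsilon\big(1+\|w-u_S\|^2/r^2\big).$$
Apply (5) to $w^0$ and $w^1$, and (10) to their difference:
$$N\epsilon\,|w-u_S|^2\lesssim|S|\sigma_j^2\big(1+\|w-u_S\|^2/r^2\big).$$
Every portfolio in $\mathcal K$ has norm at most $2\sigma_j$, so (7) gives $N\epsilon/|S|\lesssim|S|\sigma_j^2$. Add the two bounds and use $|w|^2=|w-u_S|^2+1/|S|$. This gives $N\epsilon\lesssim|S|\sigma_j^2\kappa(S)$. ∎

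### B.2 Proof of Theorem 1

We show that, with high probability, every phase starts with
$$g(\hat w)\le\epsilon,\qquad g_\epsilon/2\le\hat g\le9g_\epsilon.\tag{11}$$
This holds initially. Assume that it holds for the current phase.

**Step (i): cost.** By convexity, $w^*+\frac{\epsilon}{g_\epsilon(w)}(w-w^*)\in\mathcal K$ for every $w$. Also $\hat w\in\mathcal K$. Hence
$$\mathcal N(z)\le\frac4\epsilon\max_{w,w'\in\mathcal K}z^\top(w-w').$$
Since $M_0(\pi)\succeq M(\pi)/2$, the design of Lemma 4 has $\mathbb E\,\mathcal N(M_0(\pi)^{-1/2}\xi)\le8\sqrt2<12$. The cost in Line 2(a) is therefore $\lesssim\Gamma(\epsilon)/\epsilon$.

Line 2(b) is possible by (F3), applied to the block-diagonal matrices $\pi(w)\operatorname{diag}(ww^\top/\|w\|_0^2,\ \hat g(w))$. A probe of $w$ has regret at most $\min\{8\hat g(w),C\}$. An executed phase has cost at most $T\epsilon$, so its regret is
$$\lesssim\min\{T\epsilon,\Gamma(\epsilon)/\epsilon\}+d\le T\epsilon_T+d.$$
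If Line 2(a) exits the loop instead, then $T\epsilon\lesssim\Gamma(\epsilon)/\epsilon$, so Line 3 has regret at most $T\epsilon\lesssim T\epsilon_T$. If the loop ends with $\epsilon<T^{-1/2}$, then $\epsilon<\epsilon_T$, and the same bound holds.

**Step (ii): estimation.** Each of the three variance terms in a probe has sub-exponential norm at most $C\tau^2$. So the normalized errors $\omega_l=(Y_l-\mathbb EY_l)/\tau_l$ of the probes are independent and centered, with sub-exponential norm at most $C$.

Let $x_l=w_l/\tau_l$ and $M_1=\sum_lx_lx_l^\top\succeq n_0M_0(\pi)$. The least-squares error is
$$z=\hat a-\nabla f(\hat w)=\sum_l\omega_lM_1^{-1}x_l.$$
A completed phase has at most $T$ probes. Take $p=2L$. Symmetrization, the contraction principle and Gaussian moment comparison [14] give
$$\big(\mathbb E\,\mathcal N(z)^p\big)^{1/p}\le C\big(\mathbb E\max_l|\omega_l|^p\big)^{1/p}\sqrt p\;\mathbb E\,\mathcal N(M_1^{-1/2}\xi)\le CL^{3/2}n_0^{-1/2}.$$
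For large $C_0$, Markov's inequality gives $\mathcal N(z)\le1/180$ with probability at least $1-T^{-2}$. On this event, $|z^\top(w-\hat w)|\le g_\epsilon(w)/20$ for all $w$.

**Step (iii): progress.** Put $g_0=g(\hat w)$. Exactly,
$$g_0-g(w)=\nabla f(\hat w)^\top(w-\hat w)-\rho\|w-\hat w\|^2.$$
Moreover, (4) gives $\rho\|w-\hat w\|^2\le2g(w)+2g_0$. Using $\Sigma\preceq\Sigma_0\preceq2\Sigma$, we get
$$-3.05\,g_\epsilon(w)\le\hat f(w)\le g_0-g(w)+g_\epsilon(w)/20.\tag{12}$$
At the midpoint of $\hat w$ and $w^*$, the same identity gives $\hat f\ge g_0/2-\epsilon/10$. By (12), the maximizer of $\hat f$ then satisfies $0.95\,g\le0.65\,\epsilon$, so its gap is at most $3\epsilon/4$. Eq. (12) also places the new $\hat g$ between $0.95\,g_\epsilon$ and $6.05\,g_\epsilon$. Hence (11) holds with $3\epsilon/4$ in place of $\epsilon$.

There are at most $CL$ phases, and the failure events contribute $O(1)$ to the expected regret. Summing over phases proves the theorem. ∎

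## C Proof for the Lower Bound

We use the chain rule for the law $P_\theta$ of the interaction:
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})=\mathbb E_\theta\sum_t\frac{((\theta-\theta')^\top w_t)^2}{2\|w_t\|^2}.\tag{13}$$

### C.1 Three Structural Lemmas

**Lemma 5 (Restriction).** *Consider the problem restricted to a set $A$ of arms. Suppose every algorithm for it has expected regret at least $R$ for some $\theta_A\in[-4,4]^A$. Then $R^*(\Sigma)\ge R$. If $\Sigma$ has nonnegative entries, the center $\theta^0=0$ suffices.*

*Proof.* Give the other arms mean $-H$, where $H\ge8$. For $w\in\triangle$, put $\zeta=w(A^c)$ and $w'=w_A/(1-\zeta)$. If $\zeta=1$, let $w'\in\triangle_A$ be arbitrary. Concavity gives
$$f(w)-f(w')\le\nabla f(w')^\top(w-w')\le-(H-8)\zeta.$$

Take an algorithm for the full problem, with worst-case regret $R'$ on these instances. We simulate it on $A$. When it asks for $w_t$, play $w'_t$, observe $y'_t$, and report $(1-\zeta_t)y'_t-H\zeta_t$. The report has the correct mean, but its variance is $\|w_{t,A}\|^2$ rather than $\|w_t\|^2$.

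If $\Sigma$ has nonnegative entries, the first variance is at most the second. Adding Gaussian noise makes the simulation exact, and we take $H=8$.

In general, the two standard deviations differ by at most $\zeta_t$, and $\|w_t\|$ is bounded away from zero on $\triangle$. So the two conditional laws are within total variation $C_\Sigma\zeta_t$, for a constant depending only on $\Sigma$. By coupling, the two interactions are within total variation $C_\Sigma\mathbb E\sum_t\zeta_t\le C_\Sigma R'/(H-8)$. Regret per round on $A$ is at most 9, so
$$R\le R'\big(1+9TC_\Sigma/(H-8)\big).$$
Take the infimum over algorithms, and let $H\to\infty$. ∎

The next lemma chooses a reference portfolio at which the learner cannot hedge cheaply.

**Lemma 6 (Information per Unit Cost).** *Let $(S,j)$ be admissible, $n=|S|$ and $\mu=\mu(S,j)$. There are $S_1\subseteq S$ with $|S_1|\ge n/400$ and $\alpha\in\{0,3/4\}$, with $j\notin S_1$ if $\alpha>0$, such that the following holds.*

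*Let $S'\subseteq S_1$ be nonempty, $\Lambda=n/|S'|$ and $\bar w=\alpha e_j+(1-\alpha)u_{S'}$. Let $w$ be a portfolio on the support of $\bar w$, and put $E=\|w-\bar w\|/r$. Then*
$$\mu|w_{S'}|^2\le C\Lambda^2\|w\|^2(1+E^2),\tag{14}$$
*and $w(S')\ge1/8$ whenever $E\le1$.*

*Proof.* The statement is invariant under scaling $V$ and $r$ together, so assume $\sigma_j=1$. Let $\|\cdot\|_*$ be the norm whose unit ball is
$$\{Vh+e:\ h\in\mathbb R^S,\ \textstyle\sum_ih_i=0,\ |h_i|\le1/n,\ |e|\le r\}.$$
Its dual norm is $\|a\|^*=\min_t\frac1n\sum_{i\in S}|\langle a,v_i\rangle-t|+r|a|$. Note that $\|V(u_{S'}-u_S)\|_*\le\Lambda$ and $\|V(w-\bar w)\|_*\le E$.

We first show that
$$\sqrt\mu\,|w'|\le\sqrt2\,\big(1+\|V(w'-u_S)\|_*\big)\quad\text{for all }w'\in\triangle_S.\tag{15}$$
Let $t$ be the norm on the right. Write $V(w'-u_S)=t(Vh+e)$ with $h,e$ as above. Then $\tilde w=(w'+t(u_S-h))/(1+t)$ lies in $\triangle_S$, dominates $w'/(1+t)$, and satisfies $\|\tilde w-u_S\|\le r$. Since $\mu\le\kappa(S)$, we get $\mu|\tilde w|^2\le2$, which proves (15).

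*Case 1: $r\ge1/100$.* Take $S_1=S$ and $\alpha=0$. Then (14) follows from $\mu\le(1+r^{-2})\lambda(S,j)$.

*Case 2: $\frac1n\sum_{i\in S}|\langle v_i,v_j\rangle|\ge1/100$.* At least $n/400$ of these inner products have a common sign and absolute value at least $1/200$. Let the corresponding arms form $S_1$, and take $\alpha=0$. Then $\|w\|\ge1/200$, and (15) gives (14).

*Case 3: neither condition holds.* Put $\bar v=Vu_S$ and $y=v_j-\bar v$. Then $\|v_j\|^*\le1/50$ and $\langle v_j,y\rangle\ge0.99$, so $\|y\|_*\ge49$.

Choose $a$ with $\|a\|^*=1$ and $\langle a,y\rangle=\|y\|_*$. The average of $|\langle a,v_i-\bar v\rangle|$ over $S$ is at most 2. So $S_1=\{i\in S:|\langle a,v_i-\bar v\rangle|\le4\}$ has at least $n/2$ elements and excludes $j$. Take $\alpha=3/4$, so that $\|\bar w\|\ge1/2$.

Write $w=(1-p)e_j+pw'$ with $w'\in\triangle_{S'}$. Then
$$V(w-\bar w)=(\tfrac14-p)y+pV(w'-u_S)-\tfrac14V(u_{S'}-u_S).$$
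Pairing with $a$ gives $|\frac14-p|\,\|y\|_*\le E+5$. In particular, $p\ge1/8$ when $E\le1$.

The same identity now gives $p\|V(w'-u_S)\|_*\le2E+5+\Lambda$. By (15), $\sqrt\mu\,|w_{S'}|\le\sqrt2(6+\Lambda+2E)$. This proves (14) when $\|w\|\ge1/4$. Otherwise $E\ge1/(4r)$, and (14) follows from $\mu\le(1+r^{-2})\lambda(S,j)$. ∎

The next proof uses outlier removal in the spirit of [17], followed by a Gaussian threshold as in [18].

**Lemma 7 (Forced Diversification).** *Let $S_1$ be a set of $n\ge1$ arms, and let $j$ be any arm. There are $D\ge1$ and a $\lceil4LD\rceil$-thin set $S'\subseteq S_1$ with $|S'|\ge cn/L^2$ such that the following holds, with $s=cD/L^4$ and $\beta=cL^{-3/2}$.*

*Let $\bar w$ be a convex combination of $e_j$ and $u_{S'}$. If $w\in\triangle_{S'\cup\{j\}}$ satisfies $\|w-\bar w\|\le r$ and $w(S')\ge1/8$, then*
$$w(S'\setminus J)\ge\beta\quad\text{for every set }J\text{ with }|J|\le s.$$

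*Proof.* Let $P$ project orthogonally to $v_j$, and put $x_i=Pv_i/(r\sqrt n)$. For a current set of arms, initially $S_1$, define
$$X=\sum_ix_ix_i^\top,\qquad D=1+\ln\det(I+X),\qquad\ell_i=x_i^\top(I+X)^{-1}x_i.$$
While some $\ell_i>2LD/n$, remove arm $i$ and recompute.

Each removal lowers $D$ by $-\ln(1-\ell_i)\ge\ell_i$, so it multiplies $D$ by at most $e^{-2L/n}$. Initially $D\le1+r^{-2}\le T$, and always $D\ge1$. Hence at most $n/2$ arms are removed. Call the final set $S_2$. From now on $X$, $D$ and $\ell_i$ refer to it.

The matrix $X$ has at most $(D-1)/\ln2$ eigenvalues that are at least 1. The component of $x_i$ outside their eigenspace has squared length at most $2\ell_i\le4LD/n$. Adding $v_j$ to this eigenspace shows that $S_2$ is $\lceil4LD\rceil$-thin. If $s<1$, take $S'=S_2$, and we are done.

Otherwise $D\ge2$. Put $W=(I+X)^{-1/2}P/r$ and $y_i=Wv_i$. For $i\in S_2$ we have $|y_i|^2=n\ell_i\le2LD$, and also $\sum_{i\in S_2}y_iy_i^\top\preceq nI$.

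Every eigenvalue $\nu$ of $X$ is at most $\sqrt T$, and therefore satisfies $\ln(1+\nu)\le2L\nu/(1+\nu)$. Summing gives $\sum_i\ell_i\ge(D-1)/(2L)\ge D/(4L)$. It follows that at least $n/(16L^2)$ arms of $S_2$ have $|y_i|^2\ge D/(8L)$.

Each such arm belongs to
$$S'=\{i\in S_2:\langle\xi,y_i\rangle\ge\sqrt{D/(8L)}\}$$
with probability at least $0.15$. So $|S'|\ge n/(160L^2)$ with probability at least $0.05$. By Gaussian concentration and a union bound, with probability at least $0.99$ the projection of $\xi$ onto the span of any $k$ of the $y_i$ has length at most $C\sqrt{kL}$, simultaneously for all $k$. Fix $\xi$ with both properties.

Now take $w$ and $J$ as in the statement, and put $\beta'=w(S'\setminus J)$. Since $Wv_j=0$ and $W$ has operator norm at most $1/r$,
$$|WVw_{S'}|\le1+|WVu_{S'}|\le1+\sqrt{n/|S'|}\le CL.$$
Apply Maurey's argument: replace $w_{S'\setminus J}$ by $\beta'$ times the empirical distribution of $\lceil s\rceil$ samples from its normalization. Some outcome gives a vector $w'\ge0$ on at most $3s$ arms of $S'$, of mass at least $1/8$, with $|WV(w'-w_{S'})|\le\beta'\sqrt{2LD/s}$. Therefore
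$$\tfrac18\sqrt{D/(8L)}\le\langle\xi,WVw'\rangle\le C\sqrt{sL}\,\big(L+\beta'\sqrt{LD/s}\big).$$
For a small enough constant in $s=cD/L^4$, the first term on the right is at most half the left side. Hence $\beta'\ge cL^{-3/2}$. ∎

### C.2 Proof of Theorem 2

Put $\epsilon=\epsilon_T\le1$. Let $(S,j)$ attain $\Gamma(\epsilon)$, and write $n=|S|$ and $\mu=\mu(S,j)$. Then $n\mu=T\epsilon^2$ and $\mu\le n$.

We use two large parameters of the form $CL^C$, choosing first $\Lambda_1$ and then $\Lambda_2$. Put $T'=\lfloor T/\Lambda_2\rfloor$. If $T'=0$, then $T\epsilon\lesssim1$ and there is nothing to prove. Otherwise we consider only the first $T'$ rounds, and let $\tilde w$ be the average portfolio played. By convexity, the regret is at least $T'g(\tilde w)$. Lemma 5 lets us restrict the set of arms.

**Case (i): $n\le\Lambda_1k^*$.** Here $T\epsilon^2\lesssim(k^*)^2$. We adapt the hypercube argument of [10].

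If $k^*=1$, or if the set in Lemma 3 has fewer than three arms, then $k^*\lesssim1$ and $T\epsilon\lesssim\sqrt T$. Otherwise call that set $A$, let $a=|A|$, and restrict to $A\cup\{1\}$. Put $\bar w=\frac34e_1+\frac14u_A$, so that $\|\bar w\|\ge1/2$.

Let $p=a-2$. Choose $\Sigma$-orthonormal vectors $h_1,\dots,h_p\in\mathbb R^A$, each summing to zero and $\Sigma$-orthogonal to $\bar w$. For $z\in\{\pm1\}^p$, define
$$\delta^2=\frac{r^2}{200C_1aL^2},\qquad w^z=\bar w+\delta\sum_lz_lh_l,\qquad\theta^z=2\rho\Sigma w^z,\qquad\epsilon_1=\rho p\delta^2\approx\epsilon.$$
Then $\|\theta^z\|_\infty\le4$, and $f(w)=\text{const}-\rho\|w-w^z\|^2$.

By (3), $\sum_lh_{l,i}^2\le C_1L/(ar^2)$ for each $i$. For uniform $z$, Hoeffding's inequality then shows that $w^z$ is a portfolio with probability at least $0.99$. For every $z$, the minimum of $\rho\|w-w^z\|^2$ over portfolios is at most $\epsilon_1$. Consequently, $\rho\|w-\bar w\|^2\le2g(w)+4\epsilon_1$.

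At least one of $\|w\|$ and $\|w-\bar w\|$ is at least $1/4$. Bessel's inequality therefore gives
$$\sum_l(h_l^\top\Sigma w)^2\le\min\{\|w\|,\|w-\bar w\|\}^2\le16\|w\|^2\|w-\bar w\|^2.$$

We may assume that the expected regret is at most $T'\epsilon_1$ for every $z$, since otherwise we are done. By (13), the divergence caused by flipping one sign, averaged over the $p$ signs, is at most $768T'\epsilon_1^2/p^2$. This is $\lesssim T'/T$, so it is at most $1/2$ for large $\Lambda_2$.

By Pinsker's inequality, the signs of $h_l^\top\Sigma\tilde w$ then miss at least $p/4$ of the $z_l$ in expectation. Hence $\mathbb E\rho\|\tilde w-w^z\|^2\ge\epsilon_1/4$, and $\mathbb Eg(\tilde w)\ge0.24\,\epsilon_1$. Thus $R^*(\Sigma)\gtrsim T\epsilon$.

**Case (ii): $n>\Lambda_1k^*$.** Apply Lemma 6 and then Lemma 7. This gives $\alpha,D,s,\beta$ and a set $S'$ with $|S'|\gtrsim n$. Restrict to the support of $\bar w=\alpha e_j+(1-\alpha)u_{S'}$.

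For $Z\subseteq S'$, define
$$\theta^Z=2\rho\Sigma\bar w-\epsilon\mathbf 1_{S'\setminus Z},\qquad F_Z(w)=\epsilon\,w(S'\setminus Z)+\rho\|w-\bar w\|^2.$$
Then $\|\theta^Z\|_\infty\le3$, $g=F_Z-\min F_Z$, and $\min F_Z\le\epsilon$.

The set $S'$ is $k$-thin for $k=\min\{k^*,\lceil4LD\rceil\}$. Put $\delta=\beta/24$ and $m=\lceil CkL/\delta^4\rceil$. Then $m\lesssim s$, and $m/|S'|\le\beta/4$ for large $\Lambda_1$. Let $Z=\{i_1,\dots,i_m\}$ consist of independent uniform draws from $S'$.

*The optimal value.* By Lemma 2, with probability at least $1-\delta$ there is a $q\in\triangle_{S'}$ with $F_Z(\alpha e_j+(1-\alpha)q)\le(\delta+\delta^2)\epsilon$. Thus
$$\mathbb E\min F_Z\le3\delta\epsilon=\beta\epsilon/8.\tag{16}$$

*The learner's value.* Every portfolio satisfies
$$F_Z(w)\ge\epsilon\Big(\beta-\sum_{l\le m}\min\{w_{i_l},1/s\}\Big).\tag{17}$$
If $\|w-\bar w\|>r$, this is immediate. Otherwise, apply Lemmas 6 and 7 with $J=\{i:w_i>1/s\}$.

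We may assume that the expected regret is at most $T'\epsilon$ for every $Z\subseteq S'$. Note that $1+\|w-\bar w\|^2/r^2\le2+g(w)/\epsilon$. By (13) and (14), for every $Z$,
$$\frac1{|S'|}\sum_{i\in S'}\mathrm{KL}(P_Z\,\|\,P_{Z\cup\{i\}})\le\frac{\epsilon^2}{2|S'|}\mathbb E_Z\sum_{t\le T'}\frac{|w_{t,S'}|^2}{\|w_t\|^2}\lesssim\frac{T'\epsilon^2}{n\mu}=\frac{T'}T.$$
For large $\Lambda_2$, Pinsker's inequality makes the corresponding average total variation at most $\beta s/(4m)$.

Fix $l$, and run the algorithm on the instance built from all draws except the $l$-th. In that run, $i_l$ is uniform and independent of $\tilde w$, so $\mathbb E\tilde w_{i_l}\le1/|S'|$. Changing back to the true instance gives
$$\mathbb E\min\{\tilde w_{i_l},1/s\}\le\frac1{|S'|}+\frac{\beta}{4m}.$$
Sum over $l$. By (17), $\mathbb EF_Z(\tilde w)\ge\beta\epsilon/2$. With (16), this gives $\mathbb Eg(\tilde w)\ge3\beta\epsilon/8$, so again $R^*(\Sigma)\gtrsim T\epsilon$.

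**Removing the term $\sqrt T$.** Among three arms of variance 1, two have correlation $\alpha\ge-1/2$. Restrict to them, and write $w=(\frac12+x,\frac12-x)$. Then $\|w\|^2\ge1/4$.

For $\theta=\pm(\delta/2,-\delta/2)$, we have $f=\text{const}\pm\delta x-ax^2$, where $a=2\rho(1-\alpha)\le3$. Choose $\delta\in(0,2]$ so that
$$\max_{|x|\le1/2}(\delta x-ax^2)=\epsilon_1:=1/(18\sqrt T).$$
Evaluating the maximand at $|x|\sqrt{\epsilon_1/(\epsilon_1+ax^2)}$ gives $\delta^2x^2\le4\epsilon_1(\epsilon_1+ax^2)$. Also, (4) gives $ax^2\le2g(x)+2\epsilon_1$.

Suppose both instances have regret at most $T\epsilon_1$ over all $T$ rounds. Then (13) bounds their divergence by $160T\epsilon_1^2<1/2$. So in each round $x_t$ fails to have the correct sign with average probability at least $1/4$, and each failure costs at least $\epsilon_1$. Hence $R^*(\Sigma)\ge\sqrt T/72$.

The statement about $\theta^0=0$ follows from Lemma 5. ∎

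## D Proof for the Impacts of Correlation

Here all variances are 1. We take $j\in S$ and write $\lambda(S)=\lambda(S,j)$. Since $\lambda(S)\le1\le\kappa(S)$, we have $\Gamma\ge|S|\lambda(S)$ for every $S$.

**Proof of Theorem 3(b).** Put $\tau=(1-\alpha)\rho/\epsilon$ and $n=|S|$. On $\triangle_S$, we have $\|w-u_S\|^2=(1-\alpha)(|w|^2-1/n)$. Hence $\kappa(S)=\min\{n,1+\tau(1-1/n)\}$. Also $\lambda(S)=1$. So $\Gamma$ is within a factor two of $d\min\{d,1+\tau\}$. Solve for $\epsilon_T$ and apply Theorems 1 and 2, noting that $\sqrt{dT}\ge d$. ∎

**Proof of Theorem 3(a).** Eq. (2) and part (b) give $R^*(\Sigma)\lesssim R^*(I)$. Nonnegative correlations give $\lambda([d])=1$, so $\Gamma\ge d$. The other two claims follow from Theorems 1 and 2 once we show $\Gamma\gtrsim\sqrt d$.

Greedily select vectors $v_i$ at distance at least $1/2$ from the span of the earlier ones. If $\lceil\sqrt d\rceil$ are found, Lemma 1 gives a set with $|S|\lambda(S)\gtrsim\sqrt d$.

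Otherwise, all the $v_i$ lie within $1/2$ of a subspace of dimension at most $\sqrt d$. Let $\xi$ be standard Gaussian in this subspace. For each $i$, the event $\{\langle\xi,v_i\rangle\ge1/2,\ |\xi|\le10d^{1/4}\}$ has probability at least $1/10$. So some set $S$ of at least $d/10$ arms satisfies $\|w\|\ge d^{-1/4}/20$ on $\triangle_S$. Then $|S|\lambda(S)\ge c\sqrt d$. ∎

**Proof of Theorem 3(c).** Let $\widehat w_l=\sum_tw_te^{2\pi\mathrm ilt/d}$. Then $\|w\|^2=\sum_la_l|\widehat w_l|^2$, where $a_l$ is of order $(1+|l|)^{-p}$. Put $k_0=\lceil r^{-2/p}\rceil$ and $k=\min\{k_0,\lfloor d/2\rfloor\}$.

For $0<|l|<k$, we have $a_l\ge c_pr^2$. The Fejér kernel is nonnegative and equals $k$ at zero. So for $w\in\triangle$,
$$1+\|w-u_{[d]}\|^2/r^2\ge c_p\sum_{|l|<k}(1-|l|/k)|\widehat w_l|^2\ge c_pk|w|^2.$$
Since $\|w\|^2=a_0+\|w-u_{[d]}\|^2$, both terms of $\mu$ for $S=[d]$ are at least $c_pk$. Thus $\Gamma\ge c_pdk$.

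Conversely, $\sum_{|l|\ge k_0}a_l\le C_pk_0r^2$, so $k^*\le C_pk$. Lemma 3 gives $\Gamma\approx d\min\{d,1+(\rho/\epsilon)^{1/p}\}$. Solving for $\epsilon_T$ proves the claim. ∎

**Proof of Theorem 3(d).** Let $q\ge3$ be prime, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The arms are the $d=q^{10}$ cubic forms $P$ in three variables over $\mathbb F_q$.

Let $X$ contain one nonzero vector from each line through the origin in $\mathbb F_q^3$. Put $k=|X|(q-1)=q^3-1$, and define the unit vectors
$$v_P=k^{-1/2}\big(\chi(aP(x))\big)_{x\in X,\ a\in\mathbb F_q^*}.$$
Their Gram matrix $\Sigma'$ is real. Take $\Sigma=(1-1/q)\Sigma'+I/q$.

*A random hedge.* Let $Q(x)$ be the field norm of $Ax$, where $A:\mathbb F_q^3\to\mathbb F_{q^3}$ is a uniformly random linear bijection. Then $Q$ is a cubic form, and its law is invariant under multiplication by $\mathbb F_q^*$. Each $Q(x)$ with $x\in X$ is uniform on $\mathbb F_q^*$, so
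$$\mathbb E\,v_{P+Q}=-v_P/(q-1).$$

We bound the absolute row sums of the covariance matrix of $(\chi(aQ(x)))_{x,a}$. Entries with the same $x$ contribute at most 3 to a row.

For $x\ne x'$, the pair $(Ax,Ax')$ consists of two independent uniform nonzero elements, conditioned on not being proportional over $\mathbb F_q$. Without the conditioning, the covariance is zero. Proportionality has probability $1/(q^2+q+1)$. Given proportionality, the mixed moment has modulus at most $4/(q-1)$, because $a=a'\omega^3$ has at most three solutions $\omega\in\mathbb F_q^*$.

Each of these $(q^2+q)(q-1)$ entries therefore has modulus at most $5/((q^2+q)(q-1))$. So the row sums are at most 8, and the covariance of $v_{P+Q}$ has operator norm at most $8/k$.

*Every large set contains a hedge.* Let $|S|=\delta d$ with $\delta\ge2/q$. Apply Cauchy–Schwarz to the numbers of points of $S$ on the lines with direction $Q$, and use the scaling invariance of $Q$. For uniform $P\in S$, this gives
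$$\Pr[P+Q\in S]\ge\frac{q\delta-1}{q-1}\ge\frac\delta2.$$
Fix a $P\in S$ for which this probability is at least $\delta/2$. Let $\nu\in\triangle_S$ be the law of $P+Q$ given $P+Q\in S$, and put $w=e_P+(q-1)\nu$.

Conditioning on an event of probability at least $\delta/2$ moves the mean of $v_{P+Q}$ by at most $\sqrt{16/(k\delta)}$. Hence
$$w^\top\Sigma'w\le\frac{16(q-1)^2}{k\delta}\le\frac{16}{q\delta}.$$
Since $|w|\ge1$, normalizing $w$ gives $|S|\lambda(S)\le17d/q$. This bound is trivial when $\delta<2/q$.

Therefore $\Gamma(\epsilon)\le17(1+\rho/\epsilon)d^{9/10}$, and Theorem 1 gives the claim. ∎
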